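\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mdframed,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Pref}{\PP_{\rm ref}}
\newcommand{\Eref}{\EE_{\rm ref}}
\newcommand{\ma}{\mathcal A}
\newcommand{\mg}{\mathcal G}
\newcommand{\va}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\ee}{\bm e}
\newcommand{\vf}{\bm f}
\newcommand{\vg}{\bm g}
\newcommand{\vh}{\bm h}
\newcommand{\vp}{\bm p}
\newcommand{\vr}{\bm r}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}
\newcommand{\la}{\langle}
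\newcommand{\ra}{\rangle}
\newcommand{\lar}{\leftarrow}

\title{The Number of Matrix--Vector Products Needed for Support Recovery under Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many products with the measurement matrix and its adjoint are needed to find the support of an $M$-sparse signal, when the matrix has $K$ unit columns and coherence at most $\mu$. Let $R\ge e$ bound the dynamic range of the signal, and put $T_*=\log R/\log\big(\sqrt{\log R}/(M\mu)\big)$. We assume that $\mu$ is small, that $M\mu$ is at most a constant less than $1/2$, and that there are enough rows ($M+4\mu^{-2}\log K$ suffice). We prove that every randomized algorithm needs order $\min\{M,1+T_*\}$ products in the worst case, even without noise, and needs $(2-o(1))T_*$ products when $1\ll T_*\ll M$. A deterministic variant of the Thresholding Greedy Pursuit of Le and Novikov attains both bounds in exact arithmetic, with no false discoveries, in the presence of weak incoherent noise. In the latter regime and for fixed $M\mu$, the optimal number of products is thus $(4+o(1))\log R/\log\log R$.
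\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

This section describes the problem, an algorithm for it, and the theorems showing that the algorithm is optimal. It closes with an account of earlier work.

\subsection{The Cost of Support Recovery}

Consider measurements
\[
\bb=\ma\vx+\ee,\qquad \ma\in\CC^{N\times K},
\]
of a signal $\vx$ with at most $M$ nonzero entries. The columns $\va_j$ of $\ma$ satisfy
\begin{equation}\label{eq:coh}
\|\va_j\|_2=1,\qquad |\la\va_i,\va_j\ra|\le\mu\quad(i\ne j).
\end{equation}
Le and Novikov \cite{LN21} introduced the \textbf{Thresholding Greedy Pursuit} (TGP) to find $\supp(\vx)$ without knowing the sparsity or the noise level. One iteration of TGP selects every $j$ with $|\la\va_j,\vr\ra|>\tau\|\vr\|_2$, where $\vr$ is the current residual, and then projects all selected columns out of $\bb$.

Their guarantee is as follows. Let $K=N^\gamma$, $\kappa>0$ and $\nu=\sqrt{2(\gamma+\kappa)\log N/N}$. Rotationally invariant noise satisfies $\|\ma^*\ee\|_\infty\le\nu\|\ee\|_2$ with probability at least $1-2N^{-\kappa}$. On this event TGP recovers the support provided that
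\begin{equation}\label{eq:LN}
M\max\{\mu,\nu\}\le\frac14,\qquad \tau^2=\frac43\Big(\frac\mu4+\nu^2\Big),\qquad \|\ee\|_2\le0.03\sqrt M\,x_{\min},
\end{equation}
where $x_{\min}$ is the smallest nonzero magnitude in $\vx$.

The operation count in \cite{LN21} is dominated by products with $\ma$ and $\ma^*$, including those in the conjugate gradient solver that performs the projection. The number of iterations is proved to be at most $M$, while at most two were observed in experiments. We ask how far the bound on the cost can be improved, for TGP or for any other method that accesses $\ma$ through such products. The answer depends on the \textit{dynamic range} $x_{\max}/x_{\min}$, where $x_{\max}=\|\vx\|_\infty$.

We work in a somewhat wider setting than \eqref{eq:LN}. Fix $\beta\in(0,1)$ and suppose that
\begin{equation}\label{eq:par}
M\mu\le\frac{1-\beta}2,\qquad 0<\mu\le\frac{\beta^2}{64}.
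\end{equation}
The constant $1/2$ is the natural limit, since sparse representations need not be unique when $(2M-1)\mu=1$ \cite{CWX10}. We call $(\ma,\vx,\ee)$ \textit{admissible} if \eqref{eq:coh} holds, $1\le|\supp(\vx)|\le M$, $x_{\max}\le Rx_{\min}$, and
\begin{equation}\label{eq:noise}
\|\ma^*\ee\|_\infty\le\mu\|\ee\|_2,\qquad \|\ee\|_2\le\frac{\beta x_{\min}}{16\mu}.
\end{equation}
To compare with \cite{LN21}, take $\beta=1/2$ and replace $\mu$ by $\max\{\mu,\nu\}$. The conditions there then imply \eqref{eq:noise}, and they imply \eqref{eq:par} unless $\mu>1/256$, in which case $M<64$.

For lower bounds the dimensions must leave room for incoherent matrices. We assume that
\begin{equation}\label{eq:room}
K>M,\ \text{and some $(N-M)\times K$ matrix satisfies \eqref{eq:coh}.}
\end{equation}
By Hoeffding's inequality for random sign matrices, such a matrix exists if $N\ge M+4\mu^{-2}\log K$.

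An \textit{algorithm} receives $\bb$ and the parameters $N,K,M,\mu,R,\beta$. It may request products $\ma\vv$ and $\ma^*\vr$ with complex vectors of its choice, and it returns a set of indices. It may be randomized, and all other Borel measurable computations are exact and free. It makes \textit{$L$ products in $T$ rounds} if its requests come in $T$ batches of predetermined sizes adding up to $L$, each batch depending on the answers to earlier ones. The fully adaptive case is $T=L$. We write $Q$ for the least $L$ such that some algorithm making $L$ products returns $\supp(\vx)$ with probability at least $2/3$ on every admissible instance.

The rest of Section~\ref{sec1} states our results. Section~\ref{sec2} explains the ideas and compares the new algorithm with TGP. Section~\ref{sec3} contains the proofs and a discussion.

\subsection{Notations}

For an index set $S$, the matrix $\ma_S$ consists of the columns indexed by $S$, and $\vx_S$ is the restriction of $\vx$, extended by zero when convenient. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a subspace $V$, we write $P_V$ for the orthogonal projection, $P_V^\perp=I-P_V$, and $W\ominus V=W\cap V^\perp$. We put $u_+=\max\{u,0\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_0,C_1$ are fixed absolute constants.

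\subsection{Conjugate Thresholding Pursuit Algorithm}

\begin{mdframed}
\textsf{Conjugate Thresholding Pursuit (CTP)}

\textbf{INPUT:} $\bb$, products with $\ma$ and $\ma^*$, parameters $\mu,\beta$, iteration budget $T$.

\textbf{OUTPUT:} the index set $\Omega^T$.
\smallskip

\quad $\vr^1\lar\bb$, $\Omega^0\lar\emptyset$\hfill\textbf{(Initialization)}
\smallskip

\textbf{for} $t=1,\dots,T$
\smallskip

\quad $\vp^t\lar\ma^*\vr^t$\hfill\textbf{(Proxy)}

\quad $\lambda_t\lar$ the root of $\beta\lambda=\mu\sum_j(|p^t_j|-\lambda)_++2\mu\|\vr^t\|_2$\hfill\textbf{(Threshold)}

\quad $\Omega^t\lar\Omega^{t-1}\cup\{j:|p_j^t|>\lambda_t\}$\hfill\textbf{(Selection)}

\quad $\vv^t\lar\vp^t_{\Omega^t}$\hfill\textbf{(Direction)}

\quad $\vr^{t+1}\lar P^\perp_{\spn(\ma\vv^1,\dots,\ma\vv^t)}\bb$\hfill\textbf{(Projection)}
\smallskip

\textbf{end}
\end{mdframed}

The algorithm differs from TGP in two places.
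\begin{itemize}
\item \textbf{Threshold}: The left side of the equation increases in $\lambda$ and the right side does not, so there is a unique root $\lambda_t\ge0$. It is a computable upper bound for the interference in the proxy, and it adjusts itself to the unknown sparsity and noise level.
\item \textbf{Direction and Projection}: No least-squares problem in $\ma_{\Omega^t}$ is solved. A single new vector $\ma\vv^t$ is computed and projected out along with the earlier ones. The last projection can be omitted, so $T$ iterations cost $2T-1$ products.
\end{itemize}

\subsection{Main Theorems}

Our principal result limits the dynamic range that any algorithm can handle.

\begin{theorem}\label{thm:lower}(\textbf{Lower Bound})
There is an absolute constant $C_0\in\mathbb N$ with the following property. Assume $0<M\mu\le1$ and \eqref{eq:room}. Let $1\le T\le L$, and let $n$ be an integer with $C_0L\le n\le M/3$. Suppose an algorithm makes $L$ products in $T$ rounds and finds $\supp(\vx)$ with probability at least $2/3$ on every admissible instance with $\ee=0$. Then
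\begin{equation}\label{eq:lower}
\log R\le\Big(1+\frac{C_0L}{n}\Big)\,\frac{T+20}{2}\,\log\frac{C_0\sqrt{n\log n}}{M\mu}.
\end{equation}
This remains true if the algorithm is told a set of $M$ indices containing the support.
\end{theorem}

The next theorem shows that CTP gains a factor of order $\sqrt T/(M\mu)$ for each pair of products, which is essentially what \eqref{eq:lower} permits.

\begin{theorem}\label{thm:upper}(\textbf{Superlinear Recovery})
Assume \eqref{eq:coh}, \eqref{eq:par}, $|\supp(\vx)|\le M$ and $\|\ma^*\ee\|_\infty\le\mu\|\ee\|_2$. Then at every iteration of CTP we have $\Omega^t\subset\supp(\vx)$, and $|x_j|\le2\lambda_t$ for all $j\notin\Omega^t$. If the instance is admissible, then $\Omega^T=\supp(\vx)$ whenever
\[
T\ge M\qquad\text{or}\qquad R<\Big(\frac{\beta\sqrt T}{32M\mu}\Big)^{T}.
\]
\end{theorem}

Together, the two theorems determine $Q$.

\begin{theorem}\label{thm:sharp}(\textbf{Optimal Number of Products})
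Assume \eqref{eq:par}, \eqref{eq:room} and $R\ge e$, and let
\[
T_*=\frac{\log R}{\log\big(\sqrt{\log R}/(M\mu)\big)}.
\]
Then
\[
c\min\{M,1+T_*\}\le Q\le C\beta^{-2}\min\{M,1+T_*\}.
\]
If $\beta$ is fixed and the other parameters vary so that $T_*\to\infty$ and $T_*/M\to0$, then
\[
Q=(2+o(1))\,T_*.
\]
Both upper bounds are attained by CTP.
\end{theorem}

In particular, order $M$ products are unavoidable once $R\ge\mu^{-M}$. At the sparsity $M=\lfloor1/(4\mu)\rfloor$ of \cite{LN21}, the asymptotic formula reads $Q=(4+o(1))\log R/\log\log R$.

The last theorem concerns TGP itself, with exact projections.

\begin{theorem}\label{thm:tgp}(\textbf{Iterations of TGP})
Let $1\le T<M$ and $\nu\le\mu$. Assume \eqref{eq:coh}, \eqref{eq:LN}, $1\le|\supp(\vx)|\le M$ and $\|\ma^*\ee\|_\infty\le\nu\|\ee\|_2$. If the dynamic range is less than $(T/(8M\mu))^{T/2}$, then TGP finds the support within $T$ iterations. Conversely, under \eqref{eq:room} there is such an instance, with $\ee=0$ and dynamic range at most $(6T/(M\mu))^{T/2}$, on which it does not.
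\end{theorem}

\subsection{Overview of Earlier Work and Our Contributions}

Orthogonal Matching Pursuit finds the support of a noiseless signal in $M$ steps when $(2M-1)\mu<1$ \cite{Tro04}. Under the restricted isometry property, CoSaMP converges linearly, and in exact arithmetic it needs at most $6(M+1)$ iterations \cite{NT09}. Under incoherence, Maleki \cite{Mal09} bounded the number of steps of iterative thresholding in terms of the sparsity and the ratios between coefficients. Chen, Liu, Wang and Yin \cite{CLWY18} proved linear convergence without false discoveries for thresholds equal to the coherence times a bound on the $l_1$-error. Our threshold is a computable version of that choice. The same authors later obtained superlinear convergence by passing to conjugate gradients once the support has been identified \cite{CLWY21}. In Theorem~\ref{thm:upper} the superlinear rate holds while the support is still being found.

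Replacing the projection of a greedy pursuit by one conjugate direction per iteration is an idea of Blumensath and Davies \cite{BD08,BD09}. Superlinear convergence of conjugate gradients for Hilbert--Schmidt perturbations of the identity is classical \cite{Win80}. Our upper bound combines these ideas with the observation that the growth of the selected set can be charged in the same way as such a perturbation.

Lower bounds for solving linear systems by matrix--vector products go back to Nemirovsky and Yudin \cite{NY83} for deterministic algorithms. Randomized algorithms were treated in \cite{BHSW20} and, with the optimal dependence on condition number and accuracy, by Derezi\'nski, Epperly and Meyer \cite{DEM26}. Like the latter authors, we use the fact that the unobserved part of a Haar orthogonal matrix is again Haar distributed; see also \cite{RSF19}. Those bounds concern approximate solution under a condition number assumption, and the bound of \cite{DEM26} is proportional to the logarithm of the accuracy. By Theorem~\ref{thm:upper}, its analogue is false for our problem.

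Our main contribution is a hard instance with exactly normalized, incoherent columns, on which even deciding whether some entry vanishes is expensive. We know of no earlier matching bounds for the number of products under incoherence.

\section{Ideas of the Proofs and Comparison with TGP}\label{sec2}

This section is informal, and the proofs do not rely on it.

\subsection{An Outline of the Proofs}

Let $S=\supp(\vx)$ and $\ma_S^*\ma_S=I+E$. Incoherence gives $\|E\|_F\le M\mu$, which is much more than the usual bound on $\|E\|$. The directions $\vv^t$ of CTP are orthogonal, so on average $E$ contracts $T$ of them by the factor $M\mu/\sqrt T$. Also, an average iteration selects at most $M/T$ new indices, and each of them was below the previous threshold, which is of order at most $\mu\sqrt M\|\vv^t\|_2$. This contributes the same factor $\sqrt{M/T}\cdot\mu\sqrt M$.

For the lower bound we use
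\[
B=(1+s^4)^{-1/2}(I+sU)(I-sU^T),
\]
where $U$ is a random orthogonal matrix that permutes three coordinate blocks cyclically. This matrix differs from the identity at order $s$, but its Gram matrix differs from the identity only at order $s^2$ and has unit diagonal. We show that one round can reduce the distance from the solution to the space of known vectors by a factor of about $s$ at best. This explains the factor $2$ in Theorem~\ref{thm:sharp}.

To pass from approximation to support recovery, we make a small group of entries of the solution tiny and ask whether one of them is zero. The promise that these entries are tiny is a large amount of information. We pay for it by a change of measure, which is affordable because the bound on progress fails only with very small probability. A rotational symmetry then shows that most of the tiny entries keep nearly their prior density at zero.

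\subsection{Comparison with TGP}

An iteration of CTP costs two products, $O(K\log K)$ operations to find $\lambda_t$ by sorting, and $O(Nt)$ operations for a Gram--Schmidt step. An iteration of TGP costs one product and a least-squares solve. Up to factors $C^{\pm T}$, and for $\beta=1/2$, the dynamic ranges guaranteed after $T$ iterations are
\[
\Big(\frac{T}{M\mu}\Big)^{T/2}\ \text{for TGP},\qquad \Big(\frac{T}{(M\mu)^2}\Big)^{T/2}\ \text{for CTP}.
\]
Thus the least-squares solves bring no gain to leading order. The noise allowed by \eqref{eq:noise} is $x_{\min}/(32\mu)\ge Mx_{\min}/8$, compared with $0.03\sqrt M\,x_{\min}$ in \eqref{eq:LN}.

\section{Proofs of Main Results}\label{sec3}

We prove the four theorems in order, and then comment on their scope.

\subsection{Lower Bound}

\paragraph{The construction.} Let $0<s\le1/4$, $m=10^5L$ and $n\ge10^4m$. Split $\RR^{3n}=H_1\oplus H_2\oplus H_3$ into coordinate blocks of dimension $n$, indexed modulo $3$. In this subsection $\vu_i$ denotes the component of a vector $\vu$ in $H_i$. A subspace $V$ is \textit{graded} if $V=V_1\oplus V_2\oplus V_3$ with $V_i\subset H_i$.

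Let $O_i:H_i\to H_{i+1}$ be independent Haar orthogonal maps, and let $U$ act as $O_i$ on $H_i$. Put
\begin{equation}\label{eq:B}
B=\frac{(I+sU)(I-sU^T)}{\sqrt{1+s^4}}=\frac{(1-s^2)I+s(U-U^T)}{\sqrt{1+s^4}}.
\end{equation}
Since $U$ and $U^T=U^{-1}$ commute,
\begin{equation}\label{eq:gram}
B^TB=I-\frac{s^2}{1+s^4}\,(U^2+U^{-2}).
\end{equation}
In particular, the singular values of $B$ lie in $[1/2,2]$.

Fix a set $J\subset\{1,\dots,n\}$ of $m$ coordinates of $H_1$. For a sufficiently large constant $C_1\ge1$, define $\eta\in(0,1/n]$ by
\begin{equation}\label{eq:eta}
\eta^{1-8m/n}=\frac1n\Big(\frac{s}{C_1}\Big)^{T+4}.
\end{equation}
Under the law $\PP_0$, the vector $\vz\in\RR^{3n}$ is independent of $U$ and has the Gaussian density
\[
\psi(\vz)\propto\exp\Big(-\frac{\|\vz\|_2^2}{2}-\frac{\|\vz_J\|_2^2}{2\eta^2}\Big).
\]
Its entries are independent, with variance $\eta^2/(1+\eta^2)$ on $J$ and $1$ elsewhere. For $j\in J$, the law $\PP_j$ is obtained by replacing the entry $z_j$ by zero. In all cases $\vy=B\vz$.

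\begin{proposition}\label{prop:test}
Suppose a randomized procedure receives $\vy$, makes $L$ products with $B$ or $B^T$ in $T$ rounds, and returns $\varphi\in[0,1]$. Then
\begin{equation}\label{eq:adv}
\EE_0\varphi-\frac1m\sum_{j\in J}\EE_j\varphi\le\frac15.
\end{equation}
\end{proposition}

\paragraph{Reductions.} By fixing the random seed, we may assume that the procedure is deterministic. We answer each query $\vu$ by giving both $U\vu$ and $U^T\vu$, which determine $B\vu$ and $B^T\vu$. The \textit{transcript} consists of $\vy$ and all queries and answers.

The procedure is now a list of $T+1$ Borel maps between Euclidean spaces, one for each round and one for the output. Apply the theorems of Lusin and Tietze to each map, using the sum of the laws of its argument under $\PP_0$ and all $\PP_j$. We obtain continuous maps, the last with values in $[0,1]$, that reproduce the original run with probability at least $0.99$ under each of these laws. The left side of \eqref{eq:adv} changes by at most $0.02$. Hence it suffices to bound it by $0.1$ when $\varphi$ is a continuous function of $(U,\vz)$.

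Take the $H_i$-components of $\vy$ and of the real and imaginary parts of all queries and answers. They span a space of dimension at most $6L+1\le7L$. For $i=2,3$ call this space $D_i$. For $i=1$, let $D_1$ be the sum of its projections onto $\RR^J$ and onto $H_1\ominus\RR^J$. Then $D=D_1\oplus D_2\oplus D_3$ is determined by the transcript, it contains all the vectors just listed, and
\[
\dim D_i\le14L,\qquad \dim(D_1\cap\RR^J)\le7L.
\]
We set $d=\dist(\vz_1,D_1)$.

We also use a reference law $\Pref$, under which $\vy\sim N(0,4I)$ is independent of $U$ and $\vz=B^{-1}\vy$. Let $\phi$ be the density of $N(0,4I)$. Since $\|\vz\|_2\ge\|\vy\|_2/2$ and $|\det B|\ge2^{-3n}$,
\begin{equation}\label{eq:dens}
\frac{d\PP_0}{d\Pref}=\frac{\psi(\vz)}{|\det B|\,\phi(\vy)}\le2^{6n}(1+\eta^{-2})^{m/2}\le2^{7n}\eta^{-m}.
\end{equation}

At any stage, let $V$ be the graded real span of the answered queries $\vu$ and of the vectors $U^T\vu$. Thus $U$ is known on $V$. We need the following standard property.
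\begin{quote}
(H) Under $\Pref$, given the transcript so far, the restrictions of the $O_i$ to $H_i\ominus V_i$ are independent, uniformly distributed isometries onto $H_{i+1}\ominus O_iV_i$.
\end{quote}
It follows by induction on the number of vectors revealed. Each query is determined by the past, and revealing the image or the preimage of one vector under a uniform isometry leaves a uniform isometry between the orthogonal complements.

\begin{lemma}\label{lem:slow}
We have $\Eref\, d^{-n/8}\le(C/s)^{(T+4)n/8}$. Consequently, if $C_1$ is large enough, $\PP_0(d<n\eta)\le2^{-n/8}$.
\end{lemma}

\begin{proof}
For a graded space $X$ write $X^+=X+UX+U^TX$. Append four rounds to the procedure, in which it queries bases of $D$, $D^+$, $D^{++}$ and $D^{+++}$. Let $V^t$ be the space $V$ after round $t$, and put
\[
\rho_t=\dist\big(\vy,(I+sU)V^t\big),\qquad\rho_0=\|\vy\|_2.
\]
The number $\rho_t$ is determined by the transcript of the first $t$ rounds.

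\textit{Step 1: progress in one round.} Condition on the transcript up to and including the queries of round $t$, but not their answers. Let $V=V^{t-1}$, let $X$ be the graded real span of these queries, and let $Y$ be the graded span of $\vy$, $V$, $UV$ and $X$. Since $Y\subset D^{+++}$, we have $\dim Y_i\le27\cdot14L\le n/24$. The spaces
\[
X'=(V+X)\ominus V,\qquad X''=(UV+X)\ominus UV
\]
are graded subspaces of $Y$, and $V^t=V+X'+U^TX''$. Let $\chi$ be the largest number in $[0,1]$ such that
\[
\|P_Y^\perp(U\vf+U^T\vg)\|_2\ge\chi\,\big(\|\vf\|_2^2+\|\vg\|_2^2\big)^{1/2}\quad\text{for all }\vf\in X',\ \vg\in X''.
\]
Take $\vu=\vv+\vf+U^T\vg\in V^t$ with $\vv\in V$, $\vf\in X'$, $\vg\in X''$, and put $a=(\|\vf\|_2^2+\|\vg\|_2^2)^{1/2}$. Then
\[
\vy-(I+sU)\vu=\big[\vy-(I+sU)\vv-\vf-s\vg\big]-\big[U(s\vf)+U^T\vg\big].
\]
The first bracket lies in $Y$, so the norm of this vector is at least $s\chi a$. It is also at least $\rho_{t-1}-2a$, because $\|(I+sU)(\vf+U^T\vg)\|_2\le2a$. Using the first bound if $a\ge\rho_{t-1}/3$ and the second otherwise, we get
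\begin{equation}\label{eq:step}
\rho_t\ge\frac{s\chi}{3}\,\rho_{t-1}.
\end{equation}

\textit{Step 2: $\chi$ is rarely small.} If $X'=X''=0$, then $\chi=1$. Otherwise fix $(\vf,\vg)$ with $a=1$. The component of $U\vf+U^T\vg$ in $H_i$ is
\[
O_{i-1}\vf_{i-1}+O_i^T\vg_{i+1},
\]
and its two terms involve different Haar maps. For some $i$, one of the terms has norm at least $1/\sqrt6$. By (H), that term is independent of the other, and is uniform on a sphere in a subspace of $H_i$ containing $H_i\ominus Y_i$.

Project onto a fixed subspace of $H_i\ominus Y_i$ of dimension $p=\lceil n/2\rceil$. The projection onto $\RR^p$ of a uniform unit vector in $\RR^{n'}$, where $p+2\le n'\le n$, has density at most $(n/2\pi)^{p/2}$. A ball of radius $\varepsilon$ in $\RR^p$ has volume at most $(2\pi e/p)^{p/2}\varepsilon^p$. Therefore, conditionally,
\[
\Pref\big(\|P_Y^\perp(U\vf+U^T\vg)\|_2\le3\varepsilon\big)\le(C\varepsilon)^{n/2}.
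\]
The space $X'\times X''$ has dimension at most $n/4$. For $\varepsilon\le1$, its unit sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^{n/4}$ points. The linear map $(\vf,\vg)\mapsto P_Y^\perp(U\vf+U^T\vg)$ has norm at most $\sqrt2$. A union bound gives $\Pref(\chi<\varepsilon)\le(C\varepsilon)^{n/4}$. Integrating this tail, we find that the conditional expectation of $\chi^{-n/8}$ is at most $C^{n/8}$.

Since $\Pref(\|\vy\|_2\le\varepsilon)\le\varepsilon^{3n}$, we have $\Eref\,\rho_0^{-n/8}\le2$. Applying \eqref{eq:step} in each round yields
\begin{equation}\label{eq:mom}
\Eref\,\rho_{T+4}^{-n/8}\le(C/s)^{(T+4)n/8}.
\end{equation}

\textit{Step 3: comparison with $d$.} By \eqref{eq:B}, $\vz+\sigma(U-U^T)\vz=\vy'$, where $\sigma=s/(1-s^2)\le1$ and $\vy'$ is a multiple of $\vy$. Put
\[
\vh_2=\vy_2'-\sigma O_1\vz_1,\qquad \vh_3=\vy_3'+\sigma O_3^T\vz_1.
\]
Both vectors lie within $d$ of $D^+$. The equations in $H_2$ and $H_3$ read $\vz_2-\sigma O_2^T\vz_3=\vh_2$ and $\vz_3+\sigma O_2\vz_2=\vh_3$, so
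\[
\vz_2=\frac{\vh_2+\sigma O_2^T\vh_3}{1+\sigma^2},\qquad \vz_3=\frac{\vh_3-\sigma O_2\vh_2}{1+\sigma^2}.
\]
Hence $\vz$ lies within $Cd$ of $D^{++}$. It follows that $\vw=(1+s^4)^{-1/2}(I-sU^T)\vz$ lies within $Cd$ of $D^{+++}\subset V^{T+4}$. Since $\vy=(I+sU)\vw$, we obtain $\rho_{T+4}\le Cd$. With \eqref{eq:mom}, this proves the first claim.

Finally, \eqref{eq:dens} and Markov's inequality give
\[
\PP_0(d<n\eta)\le\Big[2^{56}\,n\,\eta^{1-8m/n}\,(C/s)^{T+4}\Big]^{n/8}.
\]
By \eqref{eq:eta}, the bracket is at most $1/2$ when $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Let $W=H_1\ominus D_1$ and $Z=W\cap\RR^J$. By the definition of $D_1$, we have the orthogonal decomposition $\RR^J=(D_1\cap\RR^J)\oplus Z$. Thus $q=\dim Z$ lies between $m-7L$ and $m$. Write accordingly
\[
\vz_J=\bm\xi+\bm\zeta,\qquad \bm\xi\in D_1\cap\RR^J,\quad\bm\zeta\in Z.
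\]
Let $\mg$ be the $\sigma$-field generated by the transcript of the original $T$ rounds, by $P_W^\perp\vz$, by $d=\|P_W\vz\|_2$, and by $\det B$. Then $\varphi$, $Z$ and $\bm\xi$ are $\mg$-measurable.

\textit{Step 1: the conditional law of $\bm\zeta$.} Let $\Theta$ be an orthogonal map that fixes $W^\perp$ pointwise. It preserves each $H_i$ and fixes $\vy$, $V^T$ and $UV^T$, where $V^T$ is the space $V$ after round $T$. By (H), the substitution $U\mapsto\Theta U\Theta^{-1}$ preserves the law of $U$ under $\Pref$ given the transcript. It leaves $\det B$ unchanged and sends $\vz=B^{-1}\vy$ to $\Theta\vz$. Hence, under $\Pref$ and given $\mg$, the vector $P_W\vz$ is uniform on the sphere of radius $d$ in $W$.

The density in \eqref{eq:dens} equals $\exp(-\|\bm\zeta\|_2^2/(2\eta^2))$ times a $\mg$-measurable factor. Therefore, under $\PP_0$ and given $\mg$, the density of $\bm\zeta$ at $\vu\in Z$ with respect to $N(0,\eta^2I_Z)$ is proportional to
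\[
\big(1-\|\vu\|_2^2/d^2\big)_+^{(\dim W-q-2)/2}.
\]
This function is at most $1$, so normalizing it can only increase it. Its exponent lies in $[1,n/2]$. By Bernoulli's inequality, on the event $d\ge n\eta$ the normalized density is at least
\begin{equation}\label{eq:dom}
1-\frac{\|\vu\|_2^2}{2n\eta^2}.
\end{equation}

\textit{Step 2: most indices remain hidden.} On the same event, \eqref{eq:dom} gives
\[
\EE_0\big[\|\bm\zeta\|_2^2\mid\mg\big]\ge\eta^2\Big(q-\frac{q(q+2)}{2n}\Big)\ge\eta^2\Big(m-7L-\frac{m^2}{n}\Big).
\]
Since $\EE_0\|\vz_J\|_2^2\le m\eta^2$, Lemma~\ref{lem:slow} implies
\[
\EE_0\|\bm\xi\|_2^2\le\eta^2\big(7L+m^2/n+m2^{-n/8}\big).
\]
Let $\omega_j=(P_Z)_{jj}\in[0,1]$, so that $\sum_{j\in J}(1-\omega_j)=m-q\le7L$. Define the $\mg$-measurable events
\[
G_j=\{d\ge n\eta,\ \ \omega_j\ge1/2,\ \ |\xi_j|\le\eta/10\}.
\]
By Markov's inequality and the choice of $m$ and $n$,
\begin{equation}\label{eq:good}
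\frac1m\sum_{j\in J}\PP_0(G_j^c)\le2^{-n/8}+\frac{14L}{m}+100\Big(\frac{7L}{m}+\frac mn+2^{-n/8}\Big)\le0.05.
\end{equation}

\textit{Step 3: a hidden entry may be zero.} Suppose $G_j$ holds, and let $0<a\le\eta/10$. If $\vu\sim N(0,\eta^2I_Z)$, then $u_j\sim N(0,\omega_j\eta^2)$. On the interval $|\xi_j+u_j|\le a$ we have $|u_j|\le\eta/5$. There the density of $u_j$ is at least $e^{-0.04}/(\sqrt{2\pi}\eta)$, and
\[
\EE\big[\|\vu\|_2^2\mid u_j\big]=(q-1)\eta^2+u_j^2/\omega_j\le m\eta^2.
\]
By \eqref{eq:dom}, on $G_j$,
\[
\PP_0\big(|z_j|\le a\mid\mg\big)\ge\frac{2a\,e^{-0.04}}{\sqrt{2\pi}\,\eta}\Big(1-\frac m{2n}\Big)\ge0.95\,\PP_0(|z_j|\le a).
\]
The last inequality holds because the unconditional density of $z_j$ is at most $\sqrt{1+\eta^2}/(\sqrt{2\pi}\eta)$. Multiplying by $\varphi\bm 1_{G_j}$ and taking expectations, we get
\[
\EE_0\big[\varphi\,\big|\,|z_j|\le a\big]\ge0.95\,\EE_0[\varphi\bm 1_{G_j}].
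\]
As $a\to0$ the left side tends to $\EE_j\varphi$, since $\varphi$ is bounded and continuous, and $z_j$ is independent of $U$ and of the other entries. Averaging over $j$ and using \eqref{eq:good},
\[
\frac1m\sum_{j\in J}\EE_j\varphi\ge0.95\,(\EE_0\varphi-0.05)\ge\EE_0\varphi-0.1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C_0\ge\max\{10^9,18C_1^2\}$, so that $n\ge10^4m$. Put
\[
k=\Big\lfloor\frac M{3n}\Big\rfloor\ge\frac M{6n},\qquad s^2=\frac{M\mu}{18\sqrt{n\log n}}.
\]
Then $s\le1/4$. Let $F$ be the $3nk\times3n$ isometry that repeats each coordinate $k$ times and divides by $\sqrt k$. Define
\[
\widehat B=I-FF^T+FBF^T,\qquad \ma=\begin{pmatrix}\widehat B&0\\0&\ma_0\end{pmatrix},\qquad \vx=\begin{pmatrix}F\vz\\0\end{pmatrix}.
\]
Here $\ma_0$ is a fixed $(N-3nk)\times(K-3nk)$ matrix satisfying \eqref{eq:coh}, obtained from \eqref{eq:room} by deleting columns and adding zero rows. We have $\bb=\ma\vx=(F\vy,0)$, and a product with $\ma$ or $\ma^*$ requires one product with $B$ or $B^T$. The support of $\vx$ lies in the first $3nk\le M$ indices.

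We check admissibility. We have $\widehat B^T\widehat B=I+F(B^TB-I)F^T$. In \eqref{eq:gram}, the matrices $U^2$ and $U^{-2}$ occupy different off-diagonal blocks, and these blocks are the Haar matrices $O_{i+1}O_i$ and their transposes. Hence all columns of $\ma$ have norm exactly $1$. An entry of a Haar matrix exceeds $u$ in absolute value with probability at most $2e^{-nu^2/2}$. So, outside an event of probability $6n^{-5/2}$, the coherence of $\widehat B$ is at most
\[
\frac{s^2}{k}\cdot3\sqrt{\frac{\log n}{n}}\le\mu.
\]
Outside an event of probability $10/n$, all nonzero entries of $\vz$ have magnitude between $\eta/n^2$ and $n$.

Suppose that $R\ge n^3/\eta$. Then the instance is admissible with probability at least $0.99$ under $\PP_0$ and under each $\PP_j$. Let $\varphi$ indicate that the algorithm returns $\{1,\dots,3nk\}$. This is almost surely the right answer under $\PP_0$, and it is a wrong answer under $\PP_j$. Thus $\EE_0\varphi\ge0.65$ and $\EE_j\varphi\le0.35$, which contradicts Proposition~\ref{prop:test}.

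Therefore $R<n^3/\eta$. From \eqref{eq:eta} and $\log n\le4\log(1/s)$ we get
\[
\log R\le\Big(1+\frac{16m}{n}\Big)\Big((T+4)\log\frac{C_1}{s}+4\log n\Big)\le\Big(1+\frac{16m}{n}\Big)(T+20)\log\frac{C_1}{s}.
\]
This implies \eqref{eq:lower}.
\end{proof}

\subsection{Superlinear Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S=\supp(\vx)$, $\theta=M\mu$ and $\ma_S^*\ma_S=I+E$. Then $\|E\|\le\|E\|_F\le\theta\le1/2$. For $\Omega\subset S$, let $\Pi_\Omega$ be the orthogonal projection onto the range of $\ma_\Omega$. For every $\vu$,
\begin{equation}\label{eq:frame}
\tfrac12\|\Pi_\Omega\vu\|_2^2\le\|\ma_\Omega^*\vu\|_2^2\le\tfrac32\|\Pi_\Omega\vu\|_2^2.
\end{equation}

\textit{Step 1: no false discoveries.} Suppose that $\Omega^{t-1}\subset S$. Then $\vr^t=\ma\vh+\ee$, where $\vh$ is supported on $S$ and agrees with $\vx$ outside $\Omega^{t-1}$. By \eqref{eq:frame}, $\|\Pi_S\ee\|_2^2\le2M\mu^2\|\ee\|_2^2\le\|\ee\|_2^2/2$. Since $(I-\Pi_S)\vr^t=(I-\Pi_S)\ee$, it follows that $\|\ee\|_2\le2\|\vr^t\|_2$.

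For every $j$,
\[
|p_j^t-h_j|\le\delta:=\mu\|\vh\|_1+\mu\|\ee\|_2.
\]
Hence $|h_j|\le(|p_j^t|-\lambda_t)_++\lambda_t+\delta$. Summing over $j\in S$ and using the equation for $\lambda_t$, we obtain
\[
\delta\le\beta\lambda_t+\theta(\lambda_t+\delta).
\]
As $\beta\le1-2\theta$, this gives $\delta\le\lambda_t$. So $|p_j^t|\le\lambda_t$ for $j\notin S$, that is, $\Omega^t\subset S$. For $j\notin\Omega^t$ we get $|x_j|=|h_j|\le2\lambda_t$. The first assertion follows by induction.

\textit{Step 2: the size of the threshold.} From now on, suppose that the instance is admissible and $\Omega^T\ne S$. For every $t\le T$ we then have $x_{\min}\le2\lambda_t$, and so $2\mu\|\ee\|_2\le\beta\lambda_t/4$ by \eqref{eq:noise}. By \eqref{eq:frame},
\[
\|\vr^t\|_2\le\|\ee\|_2+\sqrt2\,\|\vp^t_S\|_2\le\|\ee\|_2+\sqrt2\,\|\vv^t\|_2+\sqrt{2M}\,\lambda_t.
\]
Also $\sum_j(|p^t_j|-\lambda_t)_+\le\sqrt M\|\vv^t\|_2$, and $2\mu\sqrt{2M}\le2\sqrt\mu\le\beta/4$. The equation for $\lambda_t$ now gives $\beta\lambda_t\le4\mu\sqrt M\|\vv^t\|_2+\beta\lambda_t/2$. Thus
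\begin{equation}\label{eq:lam}
\frac{x_{\min}}2\le\lambda_t\le\frac{8\mu\sqrt M}{\beta}\,\|\vv^t\|_2,\qquad 1\le t\le T.
\end{equation}
In particular, $\vv^t\ne0$.

\textit{Step 3: orthogonality.} For $i<t$, the vector $\vv^i$ is supported on $\Omega^t$, so
\[
\la\vv^i,\vv^t\ra=\la\vv^i,\vp^t\ra=\la\ma\vv^i,\vr^t\ra=0.
\]
Hence $T\le|\Omega^T|\le M-1$, which settles the case $T\ge M$. Moreover, the numbers $\varepsilon_t=\|E\vv^t\|_2/\|\vv^t\|_2$ satisfy
\begin{equation}\label{eq:bessel}
\sum_{t\le T}\varepsilon_t^2\le\|E\|_F^2\le\theta^2.
\end{equation}

\textit{Step 4: contraction.} Let $t<T$, $\Omega=\Omega^{t+1}$ and $k_t=|\Omega^{t+1}\setminus\Omega^t|$. Put $\tilde\vr=\vr^t-\ma\vv^t$. The definition of $\vr^{t+1}$ gives $\|\vr^{t+1}\|_2\le\|\tilde\vr\|_2$. The two vectors differ by an element of the range of $\ma_\Omega$, so $\|\Pi_\Omega\vr^{t+1}\|_2\le\|\Pi_\Omega\tilde\vr\|_2$. Furthermore,
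\[
\ma_\Omega^*\tilde\vr=\vp^t_{\Omega\setminus\Omega^t}-(E\vv^t)_\Omega.
\]
Using \eqref{eq:frame} twice and then \eqref{eq:lam}, we find
\[
\|\vv^{t+1}\|_2\le\sqrt3\,\big(\sqrt{k_t}\,\lambda_t+\|E\vv^t\|_2\big)\le\sqrt3\,\Big(\frac{8\mu\sqrt{Mk_t}}{\beta}+\varepsilon_t\Big)\|\vv^t\|_2.
\]
We have $\sum_tk_t\le M$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, the $T-1$ factors on the right add up to at most $16\theta\sqrt{T-1}/\beta$. The inequality of arithmetic and geometric means gives
\[
\|\vv^T\|_2\le\Big(\frac{16\theta}{\beta\sqrt{T-1}}\Big)^{T-1}\|\vv^1\|_2,
\]
where the factor is read as $1$ if $T=1$.

Finally, $\|\ma^*\bb\|_\infty\le(1+\theta)x_{\max}+\mu\|\ee\|_2\le2x_{\max}$, so $\|\vv^1\|_2\le2\sqrt M\,x_{\max}$. By \eqref{eq:lam} with $t=T$ and the inequality $T^T\le4^{T-1}(T-1)^{T-1}$,
\[
\frac1R\le\frac{x_{\min}}{x_{\max}}\le\frac{32\theta}{\beta}\Big(\frac{16\theta}{\beta\sqrt{T-1}}\Big)^{T-1}\le\Big(\frac{32\theta}{\beta\sqrt T}\Big)^T.
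\]
This proves the remaining assertion.
\end{proof}

\subsection{Optimal Number of Products}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\ell=\log R\ge1$, $\theta=M\mu$ and $\Lambda=\log(\sqrt\ell/\theta)\ge\log2$, so that $T_*=\ell/\Lambda$. If $T_*\to\infty$, then $\ell\to\infty$ and $\Lambda\ge\frac12\log\ell\to\infty$.

\textit{Upper bounds.} For $a>0$ and $T=\lceil aT_*\rceil$,
\[
\log\frac{\beta\sqrt T}{32\theta}\ge\Lambda-\frac12\log\Lambda+\log\frac{\beta\sqrt a}{32}.
\]
With $a=(32/\beta)^2$ the right side is at least $\Lambda/2$, and $T\Lambda/2>\ell$. Theorem~\ref{thm:upper} gives $Q\le2\min\{M,\lceil aT_*\rceil\}$. In the asymptotic regime, the right side is $(1-o(1))\Lambda$ for every fixed $a>1$. Hence $Q\le(2+o(1))T_*$.

\textit{Lower bounds.} We have $Q\ge1$, because exchanging two columns changes the support of a $1$-sparse signal without changing $\bb$. If $Q>M/(3C_0)$ or $Q>\ell$, the first lower bound holds. Otherwise apply Theorem~\ref{thm:lower} with $T=L=Q$ and $n=C_0Q$. It gives
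\[
\ell\le(Q+20)\log(C_0^2\ell/\theta)\le CQ\Lambda,
\]
so $Q\ge cT_*$. This proves $Q\ge c\min\{M,1+T_*\}$.

In the asymptotic regime we now know that $Q\to\infty$, that $Q\le3T_*$ eventually, and that $Q=o(M)$. Apply Theorem~\ref{thm:lower} with $T=L=Q$ and
\[
n=Q\,\big\lfloor\min\{\Lambda,\,M/(3Q)\}\big\rfloor.
\]
Then $n/Q\to\infty$ and $n\le3\ell$. The logarithm on the right of \eqref{eq:lower} is at most $\Lambda+O(\log\log\ell)=(1+o(1))\Lambda$. Thus $\ell\le(1+o(1))Q\Lambda/2$, as required.
\end{proof}

\subsection{Iterations of TGP}

\begin{proof}[Proof of Theorem~\ref{thm:tgp}]
Since $M\ge2$, we have $\mu\le1/8$. Hence $\mu/3\le\tau^2\le\mu/2$ and $M\tau^2\le1/8$. Let $S=\supp(\vx)$. Following \cite{LN21}, adjoin the column $\ee/\|\ee\|_2$ to $\ma_S$ if $\ee\ne0$. By Gershgorin's theorem, the Gram matrix of these columns has its spectrum in $[3/4,5/4]$.

Suppose that an iteration starts with a selected set $\Omega\subset S$ and residual $\vr$. Expand $\vr$ in the columns above. The coefficient vector has norm at most $\sqrt{4/3}\,\|\vr\|_2$ and agrees with $\vx$ on $S\setminus\Omega$. So for every $j\notin\Omega$,
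\[
|\la\va_j,\vr\ra-x_j|\le\sqrt{\tfrac43(M\mu^2+\nu^2)}\,\|\vr\|_2\le\tau\|\vr\|_2.
\]
Thus no false index is selected, and every entry left unselected has magnitude at most $2\tau\|\vr\|_2$.

Suppose some nonzero entry is left unselected. The unselected entries have total energy at most $4M\tau^2\|\vr\|_2^2\le\|\vr\|_2^2/2$, and \eqref{eq:LN} gives $\|\ee\|_2^2\le0.001\|\vr\|_2^2$. On the other hand,
\[
\|\vr\|_2^2\le\|\ma\vx_{S\setminus\Omega}+\ee\|_2^2\le\tfrac54\big(\|\vx_{S\setminus\Omega}\|_2^2+\|\ee\|_2^2\big).
\]
Hence the entries selected in this iteration have energy at least $\|\vr\|_2^2/4$.

Let $k_t$ be the number of entries selected in iteration $t$, and let $\alpha_t$ be the largest magnitude left after it, with $\alpha_0=x_{\max}$. If $\alpha_T>0$, we have shown that
\[
\alpha_t^2\le16\tau^2k_t\alpha_{t-1}^2\le8\mu k_t\alpha_{t-1}^2,\qquad1\le t\le T.
\]
Since $\sum_tk_t\le M$, this gives $x_{\min}^2\le(8M\mu/T)^Tx_{\max}^2$, which proves the first claim.

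For the converse, take $\ma$ block diagonal with the $M\times M$ identity as its first block, as \eqref{eq:room} allows. Let $k=\lfloor(M-1)/T\rfloor\ge M/(2T)$ and $q=\tau\sqrt k\le1/\sqrt8$. In the first block, give $\vx$ exactly $k$ entries equal to $q^{t-1}$ for each $t=1,\dots,T$, and one entry equal to $q^T$. If the first $t-1$ groups have been selected, the residual satisfies
\[
q^t\le\tau\|\vr\|_2\le\sqrt{8/7}\,q^t<q^{t-1}.
\]
So iteration $t$ selects exactly the $t$-th group, and the last entry is still missing after $T$ iterations. The dynamic range is $q^{-T}\le(6T/(M\mu))^{T/2}$.
\end{proof}

\subsection{Discussion}

The worst-case bound of $M$ iterations in \cite{LN21} is attained, and without a restriction on the dynamic range no algorithm can use $o(M)$ products. Under the hypotheses of Theorem~\ref{thm:tgp}, two iterations of TGP find the support when the dynamic range is below $1/(4M\mu)$, and they may fail to when it reaches $12/(M\mu)$. Theorem~\ref{thm:sharp} gives the optimal cost between these extremes. Since the lower bound holds when $M$ indices containing the support are given, searching among all $K$ columns costs no extra products to leading order.

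It is suggested in \cite{LN21} that incoherence could be replaced by a restricted isometry condition. The saving of $\log\log R$ would not survive this change. Take $s=1/4$, $T=L$ and $n=10^9L$ in Proposition~\ref{prop:test}. Then $\|B^TB-I\|\le1/8$, yet $L$ products do not suffice for signals with sparsity $O(L)$ and dynamic range $e^{O(L)}$.

Our lower bound charges for every access to $\ma$, as is appropriate when the matrix is available only as an operator. It does not apply when individual columns can be read for free. The upper bounds assume exact arithmetic. We have not determined the leading constant of $Q$ when $T_*$ is comparable to $M$, nor the true dependence on $\beta$ as $M\mu$ approaches $1/2$.

\end{document}
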